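\documentclass[a4paper,DIV=14,abstract=true,numbers=noenddot]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Vv}{\mathcal{V}}
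\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\wh}{\widehat}
\newcommand{\tl}{\widetilde}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\exend}{\hfill$\triangle$}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\mspan}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Data-driven approximation of Koopman operators and generators: Optimal rates for arbitrary dictionaries and sampling measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman operators and their generators are usually estimated by least squares on a finite dictionary. The known sample sizes grow with the inverse Gram matrix or the Christoffel function of the dictionary, and they can be arbitrarily large. We remove this dependence by changing the estimator and keeping the data. Given any $N$ square-integrable basis functions, any linear operator $\Aa$ and $M$ independent samples from an unknown measure, we approximate $\Aa f$ for all $f$ in the span of the dictionary at once. With probability $1-\delta$, the squared error exceeds that of the Galerkin projection by at most a constant times the energy that $\Aa f$ can carry on a set of measure $(N+\log(1/\delta))/M$. For operators bounded into $L^\infty$ this gives the sample size $O((N+\log(1/\delta))\eps^{-2})$, which is optimal. The approximation can be made a linear operator at the cost of a factor $\log(2/\eps)$, and at no cost if the Gram matrix is known. In the joint limit, $M/N\to\infty$ suffices for almost sure convergence with every complete dictionary.
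\end{abstract}

\section{Introduction}

The Koopman operator of a dynamical system describes how observables are carried along by the flow, and its generator describes their rate of change. Both are linear even when the dynamics are not, which makes them useful for prediction and spectral analysis. In applications, such an operator $\Aa$ is seen only through the values of basis functions $\psi_1,\dots,\psi_N$ and of their images at $M$ points drawn from a measure $\mu$. \emph{Extended dynamic mode decomposition} (EDMD) \cite{WKR} and its generator version \cite{Klus} turn these values into a least-squares estimate $\wh\Aa_{NM}$ of the Galerkin projection $\Aa_N$.

Convergence of EDMD was proved in \cite{KM}, and rates were given in \cite{Nuske,ZZ,Philipp}. Llamazares-Elias, Llamazares-Elias, Latz and Klus \cite{LLLK} treat a general operator. Their main theorem says how many samples make $\norm{\wh\Aa_{NM}-\Aa_N}\le\eps$. It assumes that the dictionary and its image are bounded, and its sample size contains the fifth power of the norm of the inverse Gram matrix. Recent bounds of Abuduweili et al.\ \cite{APLL} and Fassler et al.\ \cite{FMBB} build on least-squares theory \cite{CDL}. They need $M\gtrsim\Lambda_N\log N$, where $\Lambda_N\ge N$ is the supremum of the inverse Christoffel function. This constant equals $N^2$ for polynomials under the uniform measure on an interval, and it is infinite for polynomials under a Gaussian measure. It can be avoided by sampling from another measure \cite{CM}, but not when the data are already given.

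This article gives a version of the theorem of \cite{LLLK} in which the dictionary affects the sample size only through its length. We prove the following.
\begin{enumerate}\setlength{\itemsep}{0ex}
\item \textbf{Relaxed assumptions:} Theorem~\ref{thm:main} bounds the error for all observables in the span of the dictionary simultaneously. It assumes only square integrability and needs no knowledge of $\mu$.
\item \textbf{Optimal error bounds:} If $\Aa$ maps the unit ball of observables to functions bounded by $1$, then $O((N+\log(1/\delta))\eps^{-2})$ samples suffice. No method can do with fewer (Theorem~\ref{thm:lower}).
\item \textbf{Linear operators:} The estimator of Theorem~\ref{thm:main} is not linear in the observable. We obtain a linear operator with the same rate if the Gram matrix is known (Theorem~\ref{thm:gram}). For unknown $\mu$ and bounded images, we obtain one with an extra factor $\log(2/\eps)$ (Theorem~\ref{thm:linear}).
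\item \textbf{Convergence:} The condition $M/N\to\infty$ gives almost sure convergence for every complete dictionary. For compact operators and known Gram matrices, it gives convergence in operator norm (Corollary~\ref{cor:joint}).
\end{enumerate}

Section~\ref{sec:frame} fixes the setting. Section~\ref{sec:emp} compares empirical and exact truncated norms, and Section~\ref{sec:main} deduces the main theorem. Section~\ref{sec:lin} constructs the linear operators, Section~\ref{sec:joint} treats the joint limit and noisy data, and Section~\ref{sec:sharp} proves the lower bounds.

The closest earlier results concern distribution-free regression, which is the case of a single observable. There, Forster and Warmuth \cite{FW} obtained the excess error $N/M$ in expectation. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} showed that estimators which are optimal in expectation can fail with constant probability. They obtained $(N\log(M/N)+\log(1/\delta))/M$ with probability $1-\delta$, allowing heavy-tailed noise. We use their idea of leaving the span of the dictionary. Our bound is uniform in the observable and has no logarithm. To our knowledge, the latter is new even for one bounded observable.

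\section{A framework for data-based recovery without stability assumptions}\label{sec:frame}

\subsection{Notation}

Let $(\X,\mu)$ be a probability space and let $\Ff:=L^2(\X\to\CC,\mu)$, with norm $\norm\cdot$. For a measure $Q$ we write $Q[\varphi]:=\int\varphi\dd Q$. The letters $C,c$ denote positive absolute constants that may change from line to line. For $z\in\CC$ and $b\ge0$, let
\[
\rho_b(z):=\min\{\abs z^2,b^2\},
\]
and let $\clip_b z$ be the point of the disc $\{\abs w\le b\}$ nearest to $z$. The function $\rho_b$ is $2b$-Lipschitz.

For $\eta>0$, the \emph{tail norm} of $y\in\Ff$ is defined by
\[
\norm y_{(\eta)}^2:=\sup\big\{\mu[\chi\abs y^2]:\ 0\le\chi\le1,\ \mu[\chi]\le\eta\big\}.
\]
It is a norm, it is at most $\norm y$, and $\norm y_{(k\eta)}^2\le k\norm y_{(\eta)}^2$ for $k\ge1$. It tends to $0$ as $\eta\to0$, because $\abs y^2$ is integrable. H\"older's inequality gives
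\begin{equation}\label{eq:holder}
\norm y_{(\eta)}^2\le\eta^{1-2/q}\norm y_{L^q}^2,\qquad 2\le q\le\infty.
\end{equation}

\subsection{Mathematical framework}

Let $\Aa\colon\Dd\subset\Ff\to\Ff$ be linear. The main examples are the Koopman operator $\Kk^tf(x)=\E[f(X_t)\mid X_0=x]$ of a deterministic or stochastic system, its generator, and their adjoints. The following is assumed throughout.

\begin{assumption}\label{ass:basic}
The functions $\psi_1,\dots,\psi_N\in\Dd$ are linearly independent, and the points $x_1,\dots,x_M$ are independent with law $\mu$.
\end{assumption}

We fix measurable representatives of $\psi_n$ and $\Aa\psi_n$ and put $\Psi:=(\psi_1,\dots,\psi_N)^\top$. The data are $\Psi(x_m)$ and $\Aa\Psi(x_m)$, and $\hmu$ is the empirical measure of the points. Given $\delta\in(0,1)$, we write
\[
\Ff_N:=\mspan(\Psi),\qquad \Vv:=\Ff_N+\Aa\Ff_N,\qquad \eta:=\frac{N+\log(1/\delta)}{M}.
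\]
The Galerkin projection is $\Aa_N:=\Pp_N\Aa|_{\Ff_N}$, where $\Pp_N$ is the orthogonal projection onto $\Ff_N$. We measure an approximation $g\in\Ff$ of $\Aa f$, for $f\in\Ff_N$, by its \emph{excess error}
\[
\exc(g,f):=\norm{g-\Aa f}^2-\norm{\Aa_Nf-\Aa f}^2 .
\]
If $g\in\Ff_N$, then $\exc(g,f)=\norm{g-\Aa_Nf}^2$. For an operator $\wh\Aa$ on $\Ff_N$, the bound $\exc(\wh\Aa f,f)\le\eps^2\norm f^2$ for all $f$ is therefore the same as $\norm{\wh\Aa-\Aa_N}\le\eps$.

Let $\bm G_N$, $\bm C_N$ and $\bm T_N$ have the entries $\langle\psi_i,\psi_j\rangle$, $\langle\Aa\psi_i,\psi_j\rangle$ and $\langle\Aa\psi_i,\Aa\psi_j\rangle$, and let $\kappa(\bm G_N)$ be the condition number. Assuming $\abs\Psi^2\le\gamma_N$ and $\abs{\Aa\Psi}^2\le\gamma_N$, \cite[Theorem~5.7]{LLLK} gives $\norm{\wh\Aa_{NM}-\Aa_N}\le\eps$ with probability $1-\delta$ for $M$ of order
\begin{equation}\label{eq:old}
\gamma_N\max\{\norm{\bm G_N},\norm{\bm T_N}\}\,\kappa(\bm G_N)\big(1+\norm{\bm C_N}\norm{\bm G_N^{-1}}\big)^2\norm{\bm G_N^{-1}}^2\,\frac{\log(4N/\delta)}{\eps^2}.
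\end{equation}
For bounded Koopman operators of maps and $\eps\le1$, \cite[Proposition~1]{APLL} reduces this to
\begin{equation}\label{eq:recent}
\Lambda_N\max\{1,\norm\Kk^2\}\,\frac{\log(4N/\delta)}{\eps^2},\qquad \Lambda_N:=\sup_{x\in\X}\Psi(x)^\dagger\bm G_N^{-1}\Psi(x).
\end{equation}

\section{Truncated norms on the empirical space}\label{sec:emp}

Under Assumption~\ref{ass:basic}, the empirical Gram matrix may be far from $\bm G_N$. We show that truncated squares nevertheless concentrate uniformly on $\Vv$, with an additive error of order $\eta$. A global Vapnik--Chervonenkis (VC) bound would lose a factor $\log(M/N)$. The next lemma avoids this loss. It says that among many linear functions that are each bounded outside a small set, a large fraction are close to each other outside one common small set.

As in Haussler's packing lemma \cite{Haussler}, the proof combines a random subsample with a leave-one-out count. The quantity $\lambda_K$ plays the role of the leverage score in \cite{CLMMPS}.

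\begin{lemma}[Clustering]\label{lem:cluster}
Let $\nu$ be a Borel probability measure on $\R^n$, let $\alpha>0$ and $\zeta\in(0,1]$, and let $(a_j)_{j\in J}$ be a finite family in $\R^n$ with $\nu\{\ell:\abs{\ell\cdot a_j}>1\}\le\alpha$ for all $j$. Then there are $J'\subset J$ with $\abs{J'}\ge(\zeta/500)^n\abs J$ and a Borel set $U$ with $\nu(U)\le8\alpha$ such that
\[
\int_{U^c}\Big(\frac{\abs{\ell\cdot(a_i-a_j)}}{\zeta}-1\Big)_+\dd\nu(\ell)\le24\alpha,\qquad\forall i,j\in J'.
\]
\end{lemma}

\begin{proof}
If $\alpha>1/2$, take $U=\R^n$. Let $\alpha\le1/2$, let $B$ be a closed centred ball containing all $a_j$, and put
\[
K(\ell_1,\dots,\ell_t):=\{a\in B:\abs{\ell_i\cdot a}\le1\text{ for all }i\}.
\]
For a symmetric convex body $K$ and $\ell\neq0$, the section function $F(s):=\abs\ell^{-1}\vol_{n-1}(K\cap\{\ell\cdot a=s\})$ is even and log-concave by Brunn's theorem. Define $\lambda_K(\ell):=\lim_{s\downarrow1}F(s)/F(0)\in[0,1]$, and $\lambda_K(0):=0$.

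\emph{Step 1: a leave-one-out bound.} Let $K=K(\ell_1,\dots,\ell_{t+1})$, and let $K_i$ be the body obtained by omitting $\ell_i$. We claim that
\begin{equation}\label{eq:loo}
\sum_{i=1}^{t+1}\lambda_{K_i}(\ell_i)\le n .
\end{equation}
Consider an index with $\lambda_{K_i}(\ell_i)>0$, and let $F_i$ be the corresponding section function. The two cones with apex $0$ over $K\cap\{\ell_i\cdot a=\pm1\}$ form a set $W_i\subset K$ of volume $2F_i(1)/n$. Also $\vol K=\int_{-1}^1F_i\le2F_i(0)$. Hence $\lambda_{K_i}(\ell_i)\le n\vol W_i/\vol K$. No other $\ell_k$ equals $\pm\ell_i$, since $F_i$ would then vanish beyond $1$. For two such indices, $W_i\cap W_k$ therefore lies in the null set $\{\abs{\ell_i\cdot a}=\abs{\ell_k\cdot a}\}$. Summing proves \eqref{eq:loo}.

\emph{Step 2: a body that contains many $a_j$.} Let $t:=\lceil n/\alpha\rceil$, draw $\ell_1,\dots,\ell_t$ independently from $\nu$, and let $K=K(\ell_1,\dots,\ell_t)$. For each $j$,
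\[
\PP[a_j\in K]\ge(1-\alpha)^t\ge e^{-2\alpha t}\ge e^{-3n}.
\]
Given $a_j\in K$, the $\ell_i$ are independent with law $\nu_j:=\nu(\,\cdot\mid\abs{\ell\cdot a_j}\le1)$. Add one further draw from $\nu_j$. Exchangeability and \eqref{eq:loo} give $\E\big[\nu_j[\lambda_K]\mid a_j\in K\big]\le n/(t+1)\le\alpha$. Since $\nu[\lambda_K]\le\nu_j[\lambda_K]+\alpha$, Markov's inequality yields
\[
\PP\big[a_j\in K,\ \nu[\lambda_K]\le4\alpha\big]\ge\tfrac12e^{-3n}.
\]
Summing over $j$, we find one body $K$ with $\nu[\lambda_K]\le4\alpha$ that contains $a_j$ for at least $\frac12e^{-3n}\abs J$ indices. Fix it and put $U:=\{\lambda_K>1/2\}$. Then $\nu(U)\le8\alpha$.

\emph{Step 3: covering this body.} Let $a$ be uniform on $K$, let $\ell\notin U$ and write $\lambda=\lambda_K(\ell)$. If $\lambda=0$, then $\abs{\ell\cdot a}\le1$ almost surely. Otherwise, log-concavity gives $F(s)\ge F(0)\lambda^s$ for $0\le s\le1$ and $F(s)\le F(0)\lambda^s$ for $s>1$. Thus
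\[
\E(\abs{\ell\cdot a}-1)_+\le\frac{\int_1^\infty(s-1)\lambda^s\dd s}{\int_0^1\lambda^s\dd s}=\frac{\lambda}{(1-\lambda)\log(1/\lambda)}\le3\lambda .
\]
By Fubini's theorem and Markov's inequality, the symmetric convex set
\[
K':=\Big\{a\in K:\int_{U^c}(\abs{\ell\cdot a}-1)_+\dd\nu(\ell)\le24\alpha\Big\}
\]
has at least half the volume of $K$. Choose a maximal subset of $K$ whose pairwise differences lie outside $\frac\zeta2K'$. The translates of $\frac\zeta4K'$ by its points are disjoint and lie in $(1+\frac\zeta4)K$, so it has at most $2(5/\zeta)^n$ points. The corresponding translates of $\frac\zeta2K'$ cover $K$. One of them contains $a_j$ for at least $\frac14e^{-3n}(\zeta/5)^n\abs J\ge(\zeta/500)^n\abs J$ indices. For any two of these, $a_i-a_j\in\zeta K'$.
\end{proof}

Put $\omega:=\rho_3-\rho_1$. This function is $6$-Lipschitz, vanishes for $\abs z\le1$, and takes its maximum $8$ for $\abs z\ge3$. We consider two families of pairs $(\varphi,q)$ of real functions on $\X$:
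\[
\Gg_1:=\big\{(\rho_1(v+d)-\rho_1(v),\ \rho_1(d)):v,d\in\Vv\big\},\qquad
\Gg_2:=\big\{(\omega(v),\ \omega(v)):v\in\Vv\big\}.
\]
In both families $\varphi^2\le8q$, and $(q,q)$ belongs to the family whenever $(\varphi,q)$ does.

\begin{lemma}[Local entropy]\label{lem:entropy}
Let $\Gg\in\{\Gg_1,\Gg_2\}$, let $Q$ be a probability measure on $\X$, and let $\alpha>0$ and $s\in(0,1]$. Suppose that $(\varphi_j,q_j)_{j\in J}$ is a finite family in $\Gg$ with $Q[q_j]\le\alpha$ and $\norm{\varphi_i-\varphi_j}_{L^2(Q)}>s\sqrt\alpha$ for $i\ne j$. Then $\abs J\le(C/s)^{CN}$.
\end{lemma}

\begin{proof}
Parametrise $\Vv$ by the $n=4N$ real coefficients with respect to $\Psi$ and $\Aa\Psi$, and let $\zeta\in(0,1]$. In each case we apply Lemma~\ref{lem:cluster} to real parts, and then to the imaginary parts of the resulting subfamily. This leaves a set $J'$ with $\abs{J'}\ge(\zeta/500)^{8N}\abs J$. We fix one of its elements and call it $0$.

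\emph{The family $\Gg_2$.} We have $Q(\abs{v_j}>2)\le\alpha$. Let $\nu$ be the law of the functional $v\mapsto\re v(x)/2$ for $x\sim Q$, and likewise for the imaginary part. We obtain $U\subset\X$ with $Q(U)\le16\alpha$ and, for $j\in J'$, functions $e_j\ge0$ such that
\[
\abs{v_j-v_0}\le\zeta(4+e_j),\qquad Q[1_{U^c}e_j]\le96\alpha .
\]
It follows that
\[
\abs{\omega(v_j)-\omega(v_0)}^2\le6\zeta(4+e_j)\abs{\omega(v_j)-\omega(v_0)}\le24\zeta\big(\omega(v_j)+\omega(v_0)\big)+48\zeta e_j .
\]
Let $\tl\varphi_j$ equal $\varphi_j$ on $U$ and $\omega(v_0)$ on $U^c$. Then $Q[\abs{\varphi_j-\tl\varphi_j}^2]\le C\zeta\alpha$, and $\abs{\tl\varphi_j}\le H:=8\cdot1_U+\omega(v_0)$.

\emph{The family $\Gg_1$.} Let $\tau$ have density $2\tau$ on $(0,1]$, independently of $x\sim Q$. Let $\nu$ be the law of the functional $d\mapsto\re d(x)/\tau$. Lemma~\ref{lem:cluster} applies, because
\[
\PP[\abs{\re d_j(x)}>\tau]=Q[\rho_1(\re d_j)]\le\alpha .
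\]
It gives an exceptional set $U'\subset\X\times(0,1]$. For a retained index $j$ put
\[
z:=\frac{\re(d_j-d_0)}\zeta,\quad u(x):=\PP_\tau[(x,\tau)\in U'],\quad e(x):=\E_\tau\Big[1_{(x,\tau)\notin U'}\Big(\frac{\abs{z(x)}}\tau-1\Big)_+\Big].
\]
Then $Q[u]\le8\alpha$ and $Q[e]\le24\alpha$. If $\abs z\le2$, then $(\abs z/\tau-1)_+\ge1$ with probability $z^2/4$, so $z^2\le4(u+e)$. If $\abs z>2$ and $u\le1/2$, then $e\ge(\abs z-1)/2\ge\abs z/4$. Hence $\rho_1(\zeta z)\le4\zeta(u+e)$ outside the set $\{u>1/2\}$, which has measure at most $16\alpha$.

The same holds for imaginary parts, and $\rho_1(w)\le\rho_1(\re w)+\rho_1(\im w)$. We obtain $U\subset\X$ with
\[
Q(U)\le32\alpha,\qquad Q[1_{U^c}\,\rho_1(d_j-d_0)]\le256\zeta\alpha\quad\forall j\in J'.
\]
Let $\tl\varphi_j$ equal $\varphi_j$ on $U$ and $\rho_1(v_j+d_0)-\rho_1(v_j)$ on $U^c$. The inequality $\abs{\rho_1(z+w)-\rho_1(z)}^2\le4\rho_1(w)$ shows that $Q[\abs{\varphi_j-\tl\varphi_j}^2]\le C\zeta\alpha$ and $\abs{\tl\varphi_j}\le H:=1_U+2\rho_1(d_0)^{1/2}$.

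\emph{Counting.} In both cases $Q[H^2]\le C\alpha$. Take $\zeta=cs^2$ so small that $\norm{\varphi_j-\tl\varphi_j}_{L^2(Q)}\le s\sqrt\alpha/4$. The functions $\tl\varphi_j$, $j\in J'$, are then more than $s\sqrt\alpha/2$ apart. For fixed $x$ and $t$, the condition $\tl\varphi_j(x)>t$ is a Boolean combination of at most six quadratic inequalities in at most $8N$ real coefficients. Theorem~\ref{thm:vc} gives $\abs{J'}\le(C/s)^{CN}$, and the bound on $\abs J$ follows.
\end{proof}

We now pass to deviation bounds, using symmetrisation with a negative offset as in \cite{LRS}.

\begin{proposition}[Error estimate truncated norms]\label{prop:dev}
Let $\theta:=1/520$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, for all $v,d\in\Vv$ and $b>0$,
\begin{align}
\big|(\mu-\hmu)[\rho_b(v+d)-\rho_b(v)]\big|&\le\theta\,\mu[\rho_b(d)]+C_0b^2\eta,\label{eq:dev1}\\
\big|(\mu-\hmu)[\omega(v)]\big|&\le\theta\,\mu[\omega(v)]+C_0\eta.\label{eq:dev2}
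\end{align}
\end{proposition}

\begin{proof}
Since $\Vv$ is a vector space, we may take $b=1$. Fix $\Gg\in\{\Gg_1,\Gg_2\}$ and put $\vartheta:=\theta/3$. By continuity in the coefficients, the suprema below are measurable. Let $\sigma_1,\dots,\sigma_M$ be independent random signs and define
\[
Z:=\sup_{(\varphi,q)\in\Gg}\sum_{m=1}^M\big(\sigma_m\varphi(x_m)-\vartheta q(x_m)\big).
\]
We first condition on the points. For $w>0$, let $S_w$ be the supremum of $\sum_m\sigma_m\varphi(x_m)$ over the pairs with $\sum_mq(x_m)\le w$. The vectors $(\varphi(x_m))_m$ of these pairs include $0$ and have length at most $\sqrt{8w}$. By Lemma~\ref{lem:entropy} with $Q=\hmu$ and $\alpha=w/M$, their entropy integral is at most $C\sqrt{Nw}$. Theorem~\ref{thm:dudley} gives an absolute constant $C_1$ with
\[
\PP\big[S_w>C_1\sqrt w(\sqrt N+u)\big]\le2e^{-u^2},\qquad u\ge0 .
\]
Put $c_1:=\vartheta/(8C_1^2)$, let $z\ge N/c_1$, and let $w_k:=2^kz/\vartheta$ for $k\ge1$. Suppose that some pair makes the sum defining $Z$ larger than $z$, and take the least $k$ with $\sum_mq(x_m)\le w_k$. Then $S_{w_k}>\vartheta w_k/2$. We have $C_1\sqrt{w_kN}\le\vartheta w_k/4$, so the choice $u=\vartheta\sqrt{w_k}/(4C_1)$ yields
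\[
\PP[Z>z]\le\sum_{k\ge1}2\exp(-2^{k-1}c_1z)\le4e^{-c_1z}.
\]
Integration gives $\E e^{c_1Z/2}\le e^{N/2}+4\le e^{2N}$.

For a fixed sign, let $Y:=M\sup_{\Gg}\big(\pm(\mu-\hmu)[\varphi]-\vartheta(\mu+\hmu)[q]\big)$. Write $\mu$ as the expectation of the empirical measure of an independent second sample. Apply Jensen's inequality, swap the $m$th points of the two samples according to $\sigma_m$, and split the supremum into two. With $Z',Z''$ distributed as $Z$, the Cauchy--Schwarz inequality gives
\[
\E e^{c_1Y/4}\le\E e^{c_1(Z'+Z'')/4}\le e^{2N}.
\]
We use Markov's inequality for both signs and both families. With probability at least $1-\delta$, all pairs satisfy
\[
\abs{(\mu-\hmu)[\varphi]}\le\vartheta(\mu+\hmu)[q]+C\eta .
\]
For the pair $(q,q)$ this gives $\hmu[q]\le2\mu[q]+C\eta$. Substituting this back proves both bounds.
\end{proof}

\section{Data-driven approximation as a truncated projection}\label{sec:main}

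EDMD minimises $\hmu[\abs{\Aa f-g}^2]$ over $g\in\Ff_N$. We truncate the square and clip the result, at a level read off from the data.

\begin{definition}\label{def:est}
Let $k:=\lceil(C_0+2)M\eta\rceil$. For $f\in\Ff_N$, let $b=b(f)$ be three times the $k$th largest of the numbers $\abs{\Aa f(x_m)}$, and let $b=0$ if $k>M$. The \emph{truncated approximation} of $\Aa f$ is
\[
\Bb_{NM}(f):=\clip_b g,\qquad g\in\argmin_{g'\in\Ff_N}\hmu\big[\rho_{8b}(\Aa f-g')\big].
\]
\end{definition}

The objective is the minimum of finitely many least-squares objectives, one for each set of truncated points. A minimiser therefore exists and can be chosen measurably. The next two results hold on the event of Proposition~\ref{prop:dev}, for all $f\in\Ff_N$, with $y:=\Aa f$ and $b:=b(f)$.

\begin{lemma}[Error estimate level]\label{lem:level}
It holds that $b^2\eta+\mu[\abs y^21_{\abs y>b}]\le C\norm y_{(\eta)}^2$.
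\end{lemma}

\begin{proof}
If $k>M$, then $\eta>1/(C_0+2)$, so $\norm y^2=\norm y_{(1)}^2\le C\norm y^2_{(\eta)}$. Let $k\le M$ and put $s:=b/3$.

If $s>0$, then $\hmu[\omega(3y/s)]\ge8k/M\ge(C_0+16)\eta$, and \eqref{eq:dev2} gives $\mu[\omega(3y/s)]\ge8\eta$. Hence $\mu(\abs y>s/3)\ge\eta$ and $b^2\eta\le81\norm y_{(\eta)}^2$.

For every $s'>s$, the function $\omega(y/s')$ is nonzero at fewer than $k$ sample points. By \eqref{eq:dev2}, $\mu(\abs y\ge3s')\le C\eta$. Letting $s'\downarrow s$ gives $\mu(\abs y>b)\le C\eta$, which bounds the second term.
\end{proof}

The truncated problem is not convex. Comparing its solution with a midpoint, an idea from the theory of aggregation \cite{Audibert}, still produces the negative term needed to absorb the deviations.

\begin{proposition}[Error estimate truncated projection]\label{prop:proj}
Every minimiser $g$ in Definition~\ref{def:est} satisfies
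\[
\mu[\rho_{2b}(y-g)]\le\norm{y-\Pp_Ny}^2+48C_0b^2\eta .
\]
\end{proposition}

\begin{proof}
The case $b=0$ is trivial, and by scaling we may assume $4b=1$. Put $r:=y-g$, $r_*:=y-\Pp_Ny$ and $d:=r-r_*$. These functions lie in $\Vv$. Let $I$ be the set of sample indices with $\abs r\le2$, and let $O$ be its complement. Sums run over sample points.

Comparing $g$ with $(g+\Pp_Ny)/2$ gives $\sum_I\abs r^2\le\sum_I\rho_2((r+r_*)/2)$. By the parallelogram law,
\[
2\rho_2\Big(\frac{r+r_*}2\Big)-\abs r^2\le\min\big\{\abs{r_*}^2-\tfrac12\abs d^2,\,8\big\}\le\rho_3(r_*)-\tfrac12\rho_1(d).
\]
Hence $\sum_I\abs r^2+\frac12\sum_I\rho_1(d)\le\sum\rho_3(r_*)$. Comparing $g$ with $\Pp_Ny$ gives $\sum_I\abs r^2+4\abs O\le\sum\rho_3(r_*)$. The average of these two inequalities implies
\[
\hmu[\rho_1(r)-\rho_1(r_*)]+\tfrac14\hmu[\rho_1(d)]\le\hmu[\omega(r_*)].
\]
We apply \eqref{eq:dev1} at level $1$, with $v=r_*$ and with $v=0$, and \eqref{eq:dev2} with $v=r_*$. This yields
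\begin{equation}\label{eq:pop}
\mu[\rho_1(r)]+\big(\tfrac14-2\theta\big)\mu[\rho_1(d)]\le\mu[\rho_3(r_*)]+\theta\mu[\omega(r_*)]+3C_0\eta .
\end{equation}
Where $\omega(r_*)\ne0$ we have $\abs{r_*}>1$, so $\abs r\ge3/4$ or $\abs d\ge1/4$. Therefore
\[
\omega(r_*)\le26\big(\rho_1(r)-\rho_{1/2}(r)\big)+128\rho_1(d).
\]
Since $26\theta\le1$ and $130\theta=1/4$, inequality \eqref{eq:pop} gives $\mu[\rho_{1/2}(r)]\le\norm{r_*}^2+3C_0\eta$. This is the claim for $b=1/4$.
\end{proof}

\begin{theorem}[Order of convergence]\label{thm:main}
Under Assumption~\ref{ass:basic} alone, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\Bb_{NM}(f)-\Aa f}^2\le\norm{\Aa_Nf-\Aa f}^2+C\norm{\Aa f}_{(\eta)}^2,\qquad\forall f\in\Ff_N .
\end{equation}
In particular, suppose that $\norm{\Aa f}_{L^\infty}\le\beta\norm f_*$ for some seminorm $\norm\cdot_*$ on $\Ff_N$, and let
\begin{equation}\label{eq:new}
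M\ge C\beta^2\,\frac{N+\log(1/\delta)}{\eps^2}.
\end{equation}
Then, with probability at least $1-\delta$, we have $\exc(\Bb_{NM}(f),f)\le\eps^2\norm f_*^2$ for all $f\in\Ff_N$.
\end{theorem}

\begin{proof}
Where $\abs y\le b$, we have $\abs{y-\clip_bg}\le\min\{\abs{y-g},2b\}$. Elsewhere $\abs{y-\clip_bg}\le2\abs y$. Thus
\[
\norm{\Bb_{NM}(f)-y}^2\le\mu[\rho_{2b}(y-g)]+4\mu[\abs y^21_{\abs y>b}].
\]
Proposition~\ref{prop:proj} and Lemma~\ref{lem:level} give \eqref{eq:main}. The second statement follows from \eqref{eq:holder} with $q=\infty$.
\end{proof}

The estimator does not need to know $\mu$, $\beta$ or $\norm\cdot_*$.

\begin{observation}[Comparison]\label{obs:compare}
Suppose only that $\abs{\Aa\Psi}^2\le\gamma_N$, which is one of the two boundedness assumptions of \cite{LLLK}. For the Euclidean norm of the coefficients, we can take $\beta^2=\gamma_N$, and \eqref{eq:new} does not involve $\bm G_N$. For the norm of $\Ff$, we can take $\beta^2=\gamma_N\norm{\bm G_N^{-1}}$, and \eqref{eq:old} is replaced by
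\[
\gamma_N\norm{\bm G_N^{-1}}\,\big(N+\log(1/\delta)\big)\,\eps^{-2}.
\]
This is not smaller in every case. For a measure-preserving map and a dictionary with $\Lambda_N=O(N)$, the bound \eqref{eq:recent} for EDMD in the norm of $\Ff$ is better. The gain comes for badly conditioned or unbounded dictionaries, for smoothing operators, and for errors relative to $\sup\abs f$.
\end{observation}

\section{Approximation by linear operators}\label{sec:lin}

\subsection{Known Gram matrix}

If $\bm G_N$ is known, we can stay inside $\Ff_N$ and bound the distance to $\Aa_N$ itself. For one observable this is known to be the easier case \cite{MVZ}. We fit an operator to robust estimates of its matrix elements, as is usual in robust mean estimation \cite{LM}.

\begin{theorem}[Order of convergence in operator norm]\label{thm:gram}
Fix a norm $\norm\cdot_*$ on $\Ff_N$, for instance that of $\Ff$. From the data and $\bm G_N$ one can construct a linear operator $\tl\Aa_{NM}\colon\Ff_N\to\Ff_N$ such that, with probability at least $1-\delta$,
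\[
\sup_{\norm f_*\le1}\norm{\tl\Aa_{NM}f-\Aa_Nf}\le C\sup_{\norm f_*\le1}\norm{\Aa f}_{(\eta)} .
\]
\end{theorem}

\begin{proof}
For $f,u\in\Ff_N$ with $\norm u=1$, put $y:=\Aa f$, $b:=b(f)$, $d:=b\sqrt\eta\,u$ and $\varphi:=\rho_{2b}(y+d)-\rho_{2b}(y)$. Define $\Gamma(f,u):=\hmu[\varphi]/(2b\sqrt\eta)$, and $\Gamma(f,u):=0$ if $b=0$. We have
\[
\abs{\varphi-2\re(y\bar d)}\le6\abs d^2+6\abs y\abs d\,1_{\abs y>b}.
\]
Indeed, the left side equals $\abs d^2$ if $\abs y,\abs d\le b$. If $\abs y\le b<\abs d$ we use $\abs\varphi\le4b^2$, and if $\abs y>b$ we use $\abs\varphi\le4b\abs d$. By \eqref{eq:dev1}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:level},
\[
\abs{\Gamma(f,u)-\re\langle\Aa_Nf,u\rangle}\le Cb\sqrt\eta+3\norm{y1_{\abs y>b}}\le C\norm{\Aa f}_{(\eta)} .
\]
This also holds for $b=0$. Let $\tl\Aa_{NM}$ minimise
\[
\sup\big\{\abs{\Gamma(f,u)-\re\langle\mathcal Tf,u\rangle}:\ \norm f_*\le1,\ \norm u=1\big\}
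\]
over linear operators $\mathcal T$ on $\Ff_N$. A minimiser exists because $\Gamma$ is bounded, so that the objective is continuous and coercive. Since $\Aa_N$ is a candidate, the triangle inequality gives the claim.
\end{proof}

\begin{example}[Bounded transition density]\label{ex:density}
If the transition density with respect to $\mu$ is at most $\beta^2$, then $\abs{\Kk^tf}^2\le\Kk^t\abs f^2\le\beta^2\norm f^2$. For every dictionary, the sample size \eqref{eq:new} thus gives $\norm{\tl\Aa_{NM}-\Aa_N}\le\eps$ in the operator norm of $\Ff$. The bound \eqref{eq:old} is at least of order $N\log N\,\eps^{-2}$ for every dictionary. It is at least of order $N^2\log N\,\eps^{-2}$ for polynomials under the uniform measure on an interval.\exend
\end{example}

\begin{example}[Langevin dynamics on $\R^d$]
Let $\mathrm dX_t=-\nabla V(X_t)\dd t+\sqrt2\dd W_t$, with $V$ smooth and $\nabla^2V\succcurlyeq\bm I$, and let $\mu\propto e^{-V}$. The semigroup is hypercontractive: $\norm{\Kk^tf}_{L^q}\le\norm f$ for $q=1+e^{2t}$ \cite[Chapter~5]{BGL}. By \eqref{eq:holder}, the sample size $C(N+\log(1/\delta))(C/\eps)^{2\coth t}$ gives $\norm{\tl\Aa_{NM}-\Aa_N}\le\eps$ for every dictionary. For polynomials, $\gamma_N$ and $\Lambda_N$ are infinite.\exend
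\end{example}

\subsection{Unknown sampling measure}

Without $\bm G_N$, the approximation has to leave $\Ff_N$ (Example~\ref{ex:proper}). It can still be linear.

\begin{assumption}\label{ass:Y}
A compact convex set $\Yy\subset\CC^N$ with $\Aa\Psi\in\Yy$ almost everywhere is known.
\end{assumption}

For $f=\bm c^\top\Psi$ put $\norm f_\Yy:=\max_{\bm y\in\Yy}\abs{\bm c^\top\bm y}$. If $\abs{\Aa\Psi}^2\le\gamma_N$, we may take a ball, and $\norm f_\Yy=\sqrt{\gamma_N}\abs{\bm c}$. For any Koopman operator and any bounded dictionary, we may take the closed convex hull of $\Psi(\X)$. Then $\norm f_\Yy=\sup\abs f$, and the operator constructed below preserves positivity.

The proof uses de Finetti's observation that projecting forecasts onto the coherent ones improves them \cite{Predd}. We choose the metric of the projection by exponential weights \cite{CBL}. A negative quadratic term converts the sequential bound into a bound in probability, as in \cite{HZC}.

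\begin{theorem}[Order of convergence for a linear operator]\label{thm:linear}
Let Assumption~\ref{ass:Y} hold, let $\eps\in(0,1]$, and let
\[
M\ge C\,\frac{N\log(2/\eps)+\log(1/\delta)}{\eps^2}.
\]
From the data one can construct $\bm h\colon\X\to\Yy$ such that the linear operator $\overline\Aa_{NM}(\bm c^\top\Psi):=\bm c^\top\bm h$ satisfies, with probability at least $1-\delta$,
\[
\exc(\overline\Aa_{NM}f,f)\le\eps^2\norm f_\Yy^2,\qquad\forall f\in\Ff_N .
\]
\end{theorem}

\begin{proof}
Choose an $\eps^2/20$-net $f_j=\bm c_j^\top\Psi$, $j=1,\dots,J$, of the unit ball of the seminorm $\norm\cdot_\Yy$, with $J\le(60/\eps^2)^{2N}$. Put $y_j:=\Aa f_j$ and $n:=\lceil M/2\rceil$. Apply Theorem~\ref{thm:main} to the last $M-n$ samples with failure probability $\delta/2$, and clip the results at level $1$. As $\abs{y_j}\le1$, clipping does not increase the error. We obtain functions $g_j$ with $\abs{g_j}\le1$ such that, with probability at least $1-\delta/2$,
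\begin{equation}\label{eq:base}
\exc(g_j,f_j)\le C\eta\quad\text{for all }j.
\end{equation}
We condition on these samples. Let $\lambda:=1/50$ and $w_{1,j}:=1$. For $t=1,\dots,n$, define
\begin{gather*}
\bm h_t(x):=\argmin_{\bm y\in\Yy}\sum_jw_{t,j}\abs{\bm c_j^\top\bm y-g_j(x)}^2,\\
D_{t,j}:=\abs{\bm c_j^\top\bm h_t-y_j}^2-\abs{g_j-y_j}^2,\qquad E_{t,j}:=\abs{\bm c_j^\top\bm h_t-g_j}^2,\\
R_{t,j}:=D_{t,j}+\tfrac12E_{t,j},\qquad w_{t+1,j}:=w_{t,j}\,e^{\lambda R_{t,j}(x_t)} .
\end{gather*}
A net of radius less than $1$ separates the points of $\Yy$. The minimiser is therefore unique and depends continuously on the weights and on the values $g_j(x)$. Since $\Aa\Psi(x)\in\Yy$, the projection inequality for convex sets gives
\begin{equation}\label{eq:pyth}
\sum_jw_{t,j}(D_{t,j}+E_{t,j})\le0\quad\text{almost everywhere}.
\end{equation}
The values of $\bm c_j^\top\bm h_t$, $g_j$ and $y_j$ lie in the unit disc. Dropping indices, we get $\abs D\le4\sqrt E$ and $\abs R\le5\sqrt E\le10$. The inequality $e^s\le1+s+s^2$ for $\abs s\le1$ then yields
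\begin{equation}\label{eq:exp}
e^{\lambda R}\le1+\lambda(D+E),\qquad e^{-\lambda R}\le1-\lambda D .
\end{equation}
By \eqref{eq:pyth} and the first bound in \eqref{eq:exp}, the sum $\sum_jw_{t,j}$ does not increase with $t$. Hence $\lambda\sum_tR_{t,j}(x_t)\le\log J$ for every $j$. By the second bound, $\exp\big(\lambda\sum_{s\le t}(\mu[D_{s,j}]-R_{s,j}(x_s))\big)$ is a supermartingale starting at $1$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^n\mu[D_{t,j}]\le100\log(2J/\delta)\quad\text{for all }j.
\]
Put $\bm h:=\frac1n\sum_t\bm h_t$. By convexity, \eqref{eq:base} and the choice of $M$,
\[
\exc(\overline\Aa_{NM}f_j,f_j)\le C\eta+\frac{100\log(2J/\delta)}n\le\frac{\eps^2}2 .
\]
Finally, $\norm{(\overline\Aa_{NM}-\Aa)f}\le2\norm f_\Yy$ and $\norm{(\Aa_N-\Aa)f}\le\norm f_\Yy$. The map $f\mapsto\exc(\overline\Aa_{NM}f,f)$ is thus $10$-Lipschitz on the unit ball, and so it is at most $\eps^2$ there. Homogeneity extends the bound to $\Ff_N$.
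\end{proof}

\section{Joint limit in data and dictionary}\label{sec:joint}

We turn to the second part of \cite[Theorem~5.7]{LLLK}, the approximation of $\Aa$ itself. For $f\in\Dd$, let $f_N\in\Ff_N$ be its best approximation in the graph norm $\norm f_\Dd^2:=\norm f^2+\norm{\Aa f}^2$. A sequence of dictionaries is \emph{complete} if $\Pp_N\to\mathrm{Id}$ strongly and $\norm{f-f_N}_\Dd\to0$ for all $f\in\Dd$.

\begin{corollary}[Convergence in joint limit]\label{cor:joint}
With probability at least $1-\delta$,
\begin{equation}\label{eq:total}
\norm{\Bb_{NM}(f_N)-\Aa f}\le\norm{(\mathrm{Id}-\Pp_N)\Aa f}+C\norm{f-f_N}_\Dd+C\norm{\Aa f}_{(\eta)},\qquad\forall f\in\Dd .
\end{equation}
Let the dictionaries be complete, let $M_N/N\to\infty$, and take $\delta=e^{-N}$. Then the following hold almost surely.
\begin{enumerate}\setlength{\itemsep}{0ex}
\item $\Bb_{NM_N}(f_N)\to\Aa f$ for all $f\in\Dd$.
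\item If $\Aa$ is compact on $\Ff$, the operators of Theorem~\ref{thm:gram} for the norm of $\Ff$ satisfy $\norm{\tl\Aa_{NM_N}\Pp_N-\Aa}\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $\norm{\Bb_{NM}(f_N)-\Aa f_N}\le\norm{(\mathrm{Id}-\Pp_N)\Aa f_N}+C\norm{\Aa f_N}_{(\eta)}$. Replacing $\Aa f_N$ by $\Aa f$ changes each of the three norms by at most $\norm{f-f_N}_\Dd$. This proves \eqref{eq:total}.

For $\delta=e^{-N}$ we have $\eta=2N/M_N\to0$, and the failure probabilities are summable. The Borel--Cantelli lemma gives the first limit. The tail norms are dominated by $\norm\cdot$ and tend to $0$ pointwise, hence uniformly on precompact sets. For compact $\Aa$, Theorem~\ref{thm:gram} therefore gives $\norm{\tl\Aa_{NM_N}-\Aa_N}\to0$. Compactness also gives $\norm{\Pp_N\Aa\Pp_N-\Aa}\to0$.
\end{proof}

If $\Aa f$ is bounded and the first two terms in \eqref{eq:total} are $O(N^{-\alpha})$, an error $\eps$ is reached with probability $1-e^{-N}$ for
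\begin{equation}\label{eq:rate}
N\asymp\eps^{-1/\alpha},\qquad M\asymp\eps^{-2-1/\alpha}.
\end{equation}
In \cite{LLLK}, this order is obtained with an additional logarithm, and only for well-conditioned dictionaries with $\gamma_N=O(N)$.

\subsection{Accounting for noise in the operator values}

Suppose that we observe a vector $\bm y_m$ in place of $\Aa\Psi(x_m)$. Let the pairs $(x_m,\bm y_m)$ be independent copies of $(x,\bm y)$, with $\E[\bm y\mid x]=\Aa\Psi(x)$ and $\E\abs{\bm y}^2<\infty$. We apply the results above to the law of $(x,\bm y)$ and the operator $\bm c^\top\Psi\mapsto\bm c^\top\bm y$. All three estimators return functions $g$ of $x$ alone, and for such functions
\[
\E\abs{g(x)-\bm c^\top\bm y}^2=\norm{g-\Aa f}^2+\E\abs{\bm c^\top\bm y-\Aa f(x)}^2,\qquad f=\bm c^\top\Psi .
\]
The Galerkin projection and the excess error are thus unchanged. Bound \eqref{eq:main} and Theorem~\ref{thm:gram} hold with $\norm{\bm c^\top\bm y}_{(\eta)}$ in place of $\norm{\Aa f}_{(\eta)}$, and Theorem~\ref{thm:linear} holds if $\bm y\in\Yy$ almost surely. For snapshot pairs $\bm y=\Psi(X_t)$ of any stochastic system, we get $\exc(\Bb_{NM}(f),f)\le C\eta\sup\abs f^2$ for all $f\in\Ff_N$.

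\section{Sharpness of the bounds}\label{sec:sharp}

The lower bound is the classical hypercube argument \cite[Chapter~2]{Tsybakov}. Because the operator values are exact, we first simulate noise by rapid oscillation.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N$ be even, let $\mu$ be the Lebesgue measure on $[0,1)$, and let $\Psi$ consist of the indicators of $N$ equal cells. Let $f_0$ be $1$ on $[0,\frac12)$ and $-1$ elsewhere, and let $\eps\le1/8$ and $\delta\le1/16$. Suppose that a method returns $g\in\Ff$ with $\PP[\exc(g,f_0)\le\eps^2]\ge1-\delta$ for every Koopman operator whose transition density is at most $2$. Then $M\ge c(N+\log(1/\delta))\eps^{-2}$.
\end{theorem}

\begin{proof}
For measurable $y\colon[0,1)\to\{\pm1\}$, consider the transition density $1+y(x)f_0(x')$. Its Koopman operator maps $f_0$ to $y$, and the data are determined by the pairs $(x_m,y(x_m))$. By clipping, we may assume $\abs g\le1$.

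For $\sigma\in\{\pm1\}^N$, let $u_\sigma\in\Ff_N$ equal $4\eps\sigma_n$ on the $n$th cell. Divide $[0,1)$ into $R$ equal intervals, where $R$ is a multiple of $N$. On these intervals let $y$ take independent signs with mean $u_\sigma$. Since $\norm{\Pp_Ny-y}\le\norm{u_\sigma-y}$, success implies
\[
\norm{g-u_\sigma}^2\le\eps^2+2\re\langle g-u_\sigma,y-u_\sigma\rangle .
\]
The sampled intervals contribute at most $CM/R$ to the inner product. Given the data and $g$, the other intervals contribute a centred variable of variance at most $C/R$. Also, two samples share an interval with probability at most $M^2/R$. Let $R\to\infty$. We conclude that the method achieves $\norm{g-u_\sigma}^2\le2\eps^2$ with probability at least $1-\delta$ when it is given conditionally independent signs with means $u_\sigma(x_m)$.

In this model, changing one $\sigma_n$ changes the law of the data by a relative entropy of at most
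\[
\frac MN\,4\eps\log\frac{1+4\eps}{1-4\eps}\le\frac{48\eps^2M}N .
\]
By the Bretagnolle--Huber inequality, every test between two laws of relative entropy $L$ has average error at least $e^{-L}/4$. Estimate $\sigma_n$ by the sign of the mean of $\re g$ on the $n$th cell. Each wrong sign contributes at least $16\eps^2/N$ to $\norm{g-u_\sigma}^2$, so the expected fraction of wrong signs is at most $\frac18+\delta\le\frac3{16}$. Averaging over $\sigma$ gives $\frac14e^{-48\eps^2M/N}\le\frac3{16}$, that is, $M\ge cN\eps^{-2}$.

Similarly, the sign of $\mu[\re g]$ distinguishes $\sigma=(1,\dots,1)$ from its negative with error at most $\delta$. Hence $\frac14e^{-48\eps^2M}\le\delta$ and $M\ge c\log(1/\delta)\eps^{-2}$.
\end{proof}

Since $\norm{f_0}=\sup\abs{f_0}=1$, the sample sizes in \eqref{eq:new} and Example~\ref{ex:density} are optimal in $N$, $\eps$ and $\delta$. Two examples address the exponent in \eqref{eq:rate} and the choice of estimator.

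\begin{example}[The joint rate]
Let $\X=\mathbb N$, $\mu_n:=\mu(\{n\})\propto n^{-1-2\alpha}$ and $\psi_n=1_{\{n\}}$. Let $\Aa f:=f(1)y$ for a sequence $y$ of signs, and take $f=\psi_1$. The assumptions of \eqref{eq:rate} hold uniformly in $y$. For independent uniform signs, every method has expected squared error at least $\sum_n\mu_n(1-\mu_n)^M$, the expected mass of the unsampled states. The terms with $n\ge(2M)^{1/(1+2\alpha)}$ show that this is at least of order $M^{-2\alpha/(1+2\alpha)}$. A mean squared error $\eps^2$ thus requires $M\gtrsim\eps^{-2-1/\alpha}$.\exend
\end{example}

\begin{example}[Leaving $\Ff_N$ is necessary]\label{ex:proper}
This obstruction is known in regression \cite{Shamir,MVZ}. Let $\X=\{0,1\}$ and $N=1$, with $\psi(0)=1$, $\psi(1)=s$ and $\Aa\psi=1_{\{0\}}$. If $\mu(\{1\})=0$, then $\Aa_N=1$. If $\mu(\{1\})=s^{-2}$, then $0\le\Aa_N\le1/2$. In both cases $1\le\bm G_N\le2$ and $\abs{\Aa\psi}\le1$. For $s^2\ge4M$, the two laws of the data are at total variation distance at most $1/4$. Hence no rule that returns an operator on $\Ff_N$, and in particular not EDMD, has error below $1/4$ with probability $3/4$ under both measures.\exend
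\end{example}

\section{Conclusion}

The stability of least squares is not needed to match the error of the Galerkin projection from independent samples. After truncation, the excess error is controlled by the tail norm of $\Aa f$ at level $(N+\log(1/\delta))/M$, for every dictionary and every sampling measure. For operators bounded into $L^\infty$, the resulting sample size is optimal up to an absolute constant.

Two questions remain open. We do not know whether the factor $\log(2/\eps)$ in Theorem~\ref{thm:linear} is necessary for linear operators. Also, our results concern the number of samples only: the constants are large, and the constructions as stated do not run in polynomial time.

\appendix
\section{Entropy and chaining inequalities}

The first result combines the bound on the VC dimension of semi-algebraic classes in \cite{GJ} with the uniform entropy bound \cite[Theorem~2.6.7]{VW}.

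\begin{theorem}\label{thm:vc}
Let $\varphi_a$, $a\in\R^n$, be measurable real functions on $\X$ with $\abs{\varphi_a}\le H$. Suppose that, for every $x$ and $t$, the condition $\varphi_a(x)>t$ is a Boolean combination of at most six polynomial inequalities of degree at most two in $a$. Let $Q$ be a probability measure with $Q[H^2]\le r^2$, and let $s\in(0,1]$. Then at most $(C/s)^{Cn}$ of the functions can be at pairwise $L^2(Q)$-distance greater than $sr$.
\end{theorem}

The second is Dudley's inequality with tails \cite[Theorem~8.1.6]{Vershynin}.

\begin{theorem}\label{thm:dudley}
Let $S\subset\R^M$ be bounded with $0\in S$, and let $\mathcal N(S,r)$ be its Euclidean covering number at radius $r$. Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{a\in S}\sum_{m=1}^M\sigma_ma_m\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(S,r)}\dd r+u\operatorname{diam}S\Big).
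\]
\end{theorem}

\end{document}
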